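\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{enumerate}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{proc}[thm]{Procedure}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\grid}{\mathcal{M}_n}
\newcommand{\below}{\mathscr{L}_n}
\newcommand{\eps}{\varepsilon_n}
\newcommand{\norm}[1]{\Vert#1\Vert_\infty}
\DeclareMathOperator{\conv}{conv}

\title{On the uniform error of convexified regression estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aguilera, Forzani and Morin showed that an estimator of a Lipschitz convex function keeps its uniform rate of convergence when it is replaced by the convex envelope of its values on a fine grid.
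We give a simpler proof of their error bound, with the same constants and in any dimension.
It makes a comparison at a single grid point, and needs neither convex weights nor a preliminary lemma on the envelope.
The same proof covers quasiconvex envelopes, and an example shows that the constants cannot be improved in dimension two or higher.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that we observe
\[
   Y_i = f(X_i) + e_i, \quad i = 1,\dots,n,
\]
with predictors $X_i$ in a convex set $Q\subset\RR^d$ and errors $e_i$, and that $f$ is known to be convex.
One would then like the estimator of $f$ to be convex too.

This can be arranged during the fit, by constrained least squares, a method which goes back to \citet{Hi54} and whose consistency for $d>1$ was established by \citet{SS11} and \citet{LG12}.
It can also be arranged afterwards, by correcting an unconstrained estimator $f_n$, as \citet{BD07} did for $d=1$.

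\citet{AFM10} introduced a correction for arbitrary $d$, namely the largest convex function $f_n^c$ which does not exceed $f_n$ on a grid.
Their main result (Theorem~3 in that paper) is the bound
\[
   -\eps \le f_n^c - f \le \eps + L\delta_n,
\]
where $\eps$ is the error of $f_n$ on the grid, $\delta_n$ measures the spacing of the grid, and $L$ is the Lipschitz constant of $f$.

Our purpose is to simplify its proof.
Instead of averaging the envelope over the grid points around $x$, we take one convex minorant at a time and find one nearby grid point where it is at least as large as at $x$.
The upper bound is then a single chain of inequalities.
The original proof is already short and elementary, so the saving in length is modest.
However, the present one also uses strictly less, since all it asks of the minorants is that their sublevel sets be convex.

Section~\ref{sec:review} describes the earlier arguments and what we take from them.
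Section~\ref{sec:main} contains the proof, followed by its consequences for rates of convergence.
Two examples in Section~\ref{sec:examples} compare the reach of the two methods.

\section{The convexification step: review of the literature}\label{sec:review}

That taking envelopes does not increase the uniform error was observed by \citet{Ma70}, for concave majorants in one dimension (see also \citealp{DRW07}).
\citet[Section~4.2]{Du03} used convex minorants to sharpen confidence bands.
\citet[Theorem~2 and Section~2.6]{CCFKL18} state the contraction property in any dimension, and also construct a quasiconvex envelope from the convex hulls of sublevel sets.
On a grid, contraction compares $f_n^c$ with the envelope of the exact values of $f$.
It leaves open the distance from that envelope to $f$, which is the case $\eps=0$ of the bound we want.

The simplest complete proof known to us is that of \citet{AFM10}.
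They first record that $f_n^c$ is finite, convex and below $f_n$ on the grid (their Lemma~1).
They then write $x$ as a convex combination of $d+1$ nearby grid points $x_k$, apply Jensen's inequality,
\begin{equation}\label{equ:jensen}
   f_n^c(x) \le \sum_k \lambda_k\, f_n^c(x_k),
\end{equation}
and carry the lemma, the error bound and the Lipschitz bound through the weighted sum.
Averaging is also the method in recent related estimates, such as those of \citet[Lemma~2.4, $p=\infty$]{BCDDPS26} for multilinear interpolation and of \citet[Theorem~3]{ZS26} for smooth convex functions.

We keep the argument of Aguilera, Forzani and Morin for the lower bound, which is the shift by a constant familiar from Marshall's lemma.
For the upper bound we borrow the classical sublevel set argument showing that a convex function has the same supremum on a set and on its convex hull \citep[Theorem~32.2]{Ro70}.
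Neither idea is ours; our observation is that together they give the whole theorem.
Both are written out below, and none of the cited results is assumed.

\section{The convex estimator and its uniform error}\label{sec:main}

Let $Q\subset\RR^d$ be nonempty and convex, and write $\conv A$ for the convex hull of $A$, the smallest convex set containing $A$.
The estimator of \citet{AFM10} is obtained as follows.

\begin{proc}\label{proc}
Starting from the data:
\begin{enumerate}[Step 1.]
\item (Smoothing)
Compute any estimator $f_n\colon Q\to\RR$ of $f$.

\item (Grid of points)
Take $\delta_n>0$ and $\grid\subset Q$ with
\begin{equation}\label{equ:grid}
   x\in\conv\{y\in\grid : |y-x|\le\delta_n\}
   \quad\text{for every $x\in Q$.}
\end{equation}

\item (Convexification)
Let $\below$ be the family of convex $\psi\colon Q\to\RR$ with $\psi\le f_n$ on $\grid$, and put
\[ f_n^c(x) = \sup\,\{\psi(x) : \psi\in\below\}. \]
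\end{enumerate}
\end{proc}

The supremum is taken in the extended real line, so that nothing has to be checked at this stage.
The assumption on the regression function is:

\begin{enumerate}[{\bfseries H-1.}]
\item
$f\colon Q\to\RR$ is convex, and $|f(x)-f(y)|\le L|x-y|$ for all $x,y\in Q$.
\end{enumerate}

\begin{thm}[Aguilera, Forzani and Morin]\label{thm:main}
Assume \textbf{H-1}, let $f_n^c$ be given by Procedure~\ref{proc}, and let $\eps$ be a number with $|f_n-f|\le\eps$ on $\grid$.
Then at every $x\in Q$,
\[
   -\eps \le f_n^c(x)-f(x) \le \eps + L\delta_n.
\]
\end{thm}

\begin{proof}
The left inequality holds because $f-\eps\in\below$.

Let $\psi\in\below$.
The set $\{z\in Q : \psi(z)<\psi(x)\}$ is convex and omits $x$, so by~\eqref{equ:grid} it omits some $y\in\grid$ with $|y-x|\le\delta_n$.
Hence
\[
   \psi(x) \le \psi(y) \le f_n(y) \le f(y)+\eps \le f(x)+\eps+L\delta_n,
\]
and the supremum over $\psi$ gives the right inequality.
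\end{proof}

\begin{rem}
We did not need $Q$ to be a polytope or $\grid$ to be finite.
The theorem shows that $f_n^c$ is finite, and as a supremum of members of $\below$ it is convex and below $f_n$ on $\grid$.
Thus $f_n^c\in\below$, the lemma on which the original proof rests, is now a consequence.
\end{rem}

For completeness we deduce the other two convergence results of \citet{AFM10}, their Corollary~4 and Theorem~5, supplying the routine details.

\begin{cor}\label{cor:norm}
Let $Q$ be a compact polytope and assume \textbf{H-1}.
For each $\delta_n>0$ there is a finite set $\grid$ satisfying~\eqref{equ:grid}, and for any such set
\begin{equation}\label{equ:norm}
   \norm{f_n^c-f} \le \norm{f_n-f} + L\delta_n.
\end{equation}
\end{cor}

\begin{proof}
Cover $Q$ by finitely many closed cubes $C$ of diameter $\delta_n$, and let $\grid$ consist of the vertices of the polytopes $C\cap Q$.
Each of these polytopes is the convex hull of its vertices, which gives~\eqref{equ:grid}.
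For~\eqref{equ:norm}, apply Theorem~\ref{thm:main} with $\eps=\max_{\grid}|f_n-f|$.
\end{proof}

From now on $\delta_n$ and $\grid$ are nonrandom.
Given positive numbers $r_n$, consider the following senses in which random variables $R_n\ge0$ may have rate $r_n$:

\begin{enumerate}
\item[\textbf{T-1.}] $\sup_n \PP(R_n/r_n>M)\to0$ as $M\to\infty$.
\item[\textbf{T-2.}] $R_n/r_n\to0$ in probability.
\item[\textbf{T-3.}] $R_n/r_n=O(1)$ almost surely (respectively, $o(1)$ almost surely).
\item[\textbf{T-4.}] The series $\sum_n \PP(R_n/r_n>\eta)$ converges whenever $\eta>0$.
\end{enumerate}

\begin{thm}\label{thm:rates}
In the setting of Corollary~\ref{cor:norm}, let $\delta_n=o(r_n)$.
Then each of \textbf{T-1} to \textbf{T-4} passes from $R_n=\norm{f_n-f}$ to $R_n^c=\norm{f_n^c-f}$.
\end{thm}

\begin{proof}
By~\eqref{equ:norm}, $R_n^c/r_n\le R_n/r_n+a_n$, where $a_n=L\delta_n/r_n\to0$.
This gives \textbf{T-3} at once, and \textbf{T-1} on replacing $M$ by $M+\sup_n a_n$.
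For all but finitely many $n$ we have $a_n\le\eta/2$, and then $\PP(R_n^c/r_n>\eta)\le\PP(R_n/r_n>\eta/2)$, which gives \textbf{T-2} and \textbf{T-4}.
\end{proof}

Confidence bands also carry over.
If $\PP(\norm{f_n-f}\le s)\ge1-\alpha$, then by Theorem~\ref{thm:main} the band $[f_n^c-s-L\delta_n,\ f_n^c+s]$ covers $f$ on all of $Q$ with probability at least $1-\alpha$.

We close the section with an extension that costs nothing.
Recall that $\psi\colon Q\to\RR$ is \emph{quasiconvex} if the set $\{z\in Q:\psi(z)<t\}$ is convex for every $t\in\RR$.

\begin{thm}\label{thm:quasi}
Let $\mathscr{S}$ be a family of quasiconvex functions on $Q$, closed under the addition of constants.
Theorem~\ref{thm:main} remains true if convexity is replaced by membership in $\mathscr{S}$, both in \textbf{H-1} and in the definition of $\below$.
\end{thm}

\begin{proof}
We still have $f-\eps\in\below$, and the set $\{z\in Q:\psi(z)<\psi(x)\}$ is still convex.
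These were the only uses of the convexity of $f$ and $\psi$.
\end{proof}

For instance, $\mathscr{S}$ may consist of all quasiconvex functions, or of the convex functions which are nondecreasing in each variable.

\section{Examples}\label{sec:examples}

The first example shows that our proof applies where the averaging step is false.
The second shows that, for $d\ge2$, using one grid point in place of an average loses nothing under the hypotheses of Theorem~\ref{thm:main}.

\subsection{A one dimensional example}

Take $Q=[0,1]$, $\grid=\{0,1\}$ and $f_n(x)=f(x)=x$, so that $L=\delta_n=1$ and $\eps=0$, and let $\mathscr{S}$ consist of all quasiconvex functions.
Every $\psi\in\below$ satisfies $\psi(0)\le0$ and $\psi\le1$, and the indicator function of $(0,1]$ belongs to $\below$.
The envelope is therefore this indicator function.

At $x=1/2$, inequality~\eqref{equ:jensen} would read $1\le1/2$.
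Theorem~\ref{thm:quasi}, on the other hand, gives the exact uniform error, $\sup_{0<x\le1}(1-x)=L\delta_n$.

\subsection{A two dimensional example}

We return to convex envelopes, and use a cone and its truncation, a standard device for lower bounds \citep[see][Section~2.5]{BCDDPS26}.
Let $Q$ be a regular $m$-gon inscribed in the unit circle centered at the origin, let $s=2\sin(\pi/m)$ be the length of its sides, and let $\grid$ be its set of vertices.

Condition~\eqref{equ:grid} holds with $\delta_n=1+s$.
Indeed, given $x\in Q$, a line through $x$ orthogonal to the vector $x$ meets $Q$ in a segment $[p,q]$, possibly a single point, with $|p-x|^2=|p|^2-|x|^2\le1$.
The point $p$ lies on a side of $Q$, and both ends of that side are within $1+s$ of $x$.
The same is true of $q$, and $x\in[p,q]$.

Now take $f(x)=|x|$, so that $L=1$, and $f_n=f+\eps$ with any $\eps\ge0$.
The constant $1+\eps$ belongs to $\below$, whence
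\[
   f_n^c(0)-f(0) \ge \eps+1 = \eps+\frac{L\delta_n}{1+s}.
\]
Since $s\to0$ as $m\to\infty$, the term $L\delta_n$ in Theorem~\ref{thm:main} cannot be replaced by $cL\delta_n$ with $c<1$.
For $d>2$ the same conclusion follows by using the vertices of $Q\times[0,s]^{d-2}$, with $f(x)=|(x_1,x_2)|$ and $\delta_n=1+(d-1)s$.
The lower bound $-\eps$ is attained on the grid when $f_n=f-\eps$.

Averaging does remain useful under stronger hypotheses.
If $f$ has a Lipschitz gradient, the weights cancel the first order terms and give an error of order $\delta_n^2$, as in \citet[Theorem~3]{ZS26}.
That refinement is not part of the theorem considered here.

\end{document}
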